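\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\DeclareMathOperator{\rank}{rank}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{defi}[thm]{Definition}

\begin{document}

\title[A short proof of local null controllability]{A short proof of Vrabel's local null controllability theorem for control-affine systems with time-varying disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vrabel gave four hypotheses under which the system $\dot x=f(x)+Bu+w(t)$, $t\in[0,T]$, is locally null controllable. We observe that one of them forces $B$ to have full row rank. The theorem follows at once, and for every initial state, because the state can be moved to the origin along a straight line. If the disturbance is known only through a bound $|f(0)+w(t)|\le M_d(1-t/T)^\eta$ with $\eta>0$, full row rank and one further inequality give a linear time-varying feedback that steers any prescribed ball to the origin with a continuous input. Neither argument uses a change of time, a transition matrix or a Gronwall-type inequality. Under the four hypotheses we also recover Vrabel's radius and decay estimate for his own gain multiplied by $\max\{1,\omega\}$, where $\omega$ is his time-scaling parameter. An example shows that this factor cannot in general be omitted.
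\end{abstract}

\keywords{Nonlinear systems, null controllability, null controllable region, state feedback, full actuation.}
\subjclass[2020]{93B05, 93C10, 93D15}

\maketitle

\section{Introduction}

The subject of this note is the control system
\begin{equation}\label{sys}
\dot x(t)=f(x(t))+Bu(t)+w(t),\quad t\in[0,T],\quad x(0)=x_0\in\mathbb R^n.
\end{equation}
Here $f\in C^2(\mathbb R^n,\mathbb R^n)$, the matrix $B\in\mathbb R^{n\times m}$ is constant, $u$ is the input and $w$ is a continuous disturbance. Vectors carry the Euclidean norm $|\cdot|$, matrices carry the induced norm $\|\cdot\|$, and $\top$ stands for transposition. We write
\[
A=(\partial f/\partial x)(0),\qquad R(x)=f(x)-f(0)-Ax,
\]
\[
g(t)=f(0)+w(t),\qquad s=s(t)=1-t/T.
\]
Two notions of null controllability are used in \cite{Vrabel}.

\begin{defi}\label{def1}
The system \eqref{sys} is {\bf locally null controllable} if, for some $T>0$, every $x_0$ in some open neighborhood $\mathcal X_0$ of the origin is steered to $x(T)=0$ by a continuous input $u:[0,T]\to\mathbb R^m$.
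\end{defi}

\begin{defi}\label{def2}
It is {\bf locally null controllable by a state feedback controller} if these inputs can be produced by a continuous control law $u=v(x,t)$.
\end{defi}

The hypotheses of \cite{Vrabel} involve a number $\omega>0$, a gain $K\in\mathbb R^{m\times n}$ and constants $k_1\ge1$, $\tilde\lambda>0$ such that
\begin{equation}\label{decay}
\|e^{A_{cl}\tau}\|\le k_1e^{-\tilde\lambda\tau}\quad(\tau\ge0),\qquad A_{cl}=A+BK.
\end{equation}
They also involve constants $\Gamma_0>\|A\|$ and $\varepsilon>0$ such that, for $|x|\le\varepsilon$ and $0\le t<T$,
\begin{equation}\label{rem}
\bigl|\omega(T-t)\bigl(R(x)+g(t)\bigr)-Ax\bigr|\le\Gamma_0|x|+\omega(T-t)|g(t)|.
\end{equation}
These are formulas (8) and (7) of \cite{Vrabel}, the latter written in the original time $t$. (There $A_{cl}$ has distinct eigenvalues and $-\tilde\lambda$ is their largest real part, which we shall not need.) The hypotheses are:
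\begin{itemize}
\item[(H1)] the pair $(A,B)$ is controllable;
\item[(H2)] $\tilde\lambda\ge k_1(\Gamma_0+T\|A\|)+\omega$ and, when $M_d>0$, also
\[
\gamma:=\tilde\lambda-k_1T\|A\|-\omega+\delta\le0;
\]
\item[(H3)] $|g(t)|\le M_d\,s^{-\delta/\omega}$ on $[0,T]$, where either $M_d>0$ and $\delta<-k_1\Gamma_0$, or $M_d=0$;
\item[(H4)] the number $\mu=(\varepsilon-D)/k_1$ is positive, where $D=\omega\bigl(e^{-k_1TM_d/\gamma}-1\bigr)$.
\end{itemize}
For $M_d>0$ the last condition presupposes $\gamma<0$, and for $M_d=0$ it is read with $D=0$.

The main result of \cite{Vrabel}, Theorem~3.4 there, states that (H1)--(H4) imply local null controllability. It is deduced from Lemma~3.1 there, which asserts that a feedback of the form $u=Kx/(\omega(T-t))$ steers the ball $|x_0|<\mu$ to the origin. The argument stretches $[0,T)$ to a half-line, estimates the transition matrix of an auxiliary time-varying system, and applies variation of parameters and a Gronwall-type inequality twice each. We know of no other proof. When $g\equiv0$, local null controllability follows from (H1) by the linearization theorem of Lee and Markus \cite{LeeMarkus}, but that theorem does not treat a disturbance of given size and names no radius.

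Our proof starts from the inequality $\tilde\lambda>k_1\|A\|$, which is contained in (H2). We show that it implies $\rank B=n$, after which a control can simply be written down. Lemma~\ref{rank} and formula \eqref{line} are thus a complete proof of \cite[Theorem~3.4]{Vrabel}, with $\mathcal X_0=\mathbb R^n$. Since the disturbance in \cite{Vrabel} may be unknown, we also give a feedback of the same form as there, with a different gain, that uses only the bound on $g$.

The ingredients have well-known antecedents. The conflict between fast decay and a small constant $k_1$ is the peaking phenomenon \cite{SK}. The closest work to Lemma~\ref{rank} is by Quan and Wang \cite{QW}, who determine how the best $k_1$ grows as $\tilde\lambda\to\infty$. Their lower bound, proved in Brunovsk\'y coordinates, combines rows of $A_{cl}$ that feedback cannot change with an integral formula for negative powers of $A_{cl}$. Our lemma is the simplest, coordinate-free case of that mechanism.

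Solving for the input along a chosen path is folklore for fully actuated systems. Dividing the state by a power of $T-t$ is the method of Song, Wang, Holloway and Krsti\'c \cite{Song}; see \cite{SA,XZ} for later linear prescribed-time feedbacks. Confining the state to a shrinking ball is familiar from funnel control \cite{BIR}. What we add is the observation that (H2) restricts the theorem to fully actuated systems, the short proof that results, and a correction to the original gain (Section~\ref{gain}), on which the main proof does not depend.

\section{Technical result: the rank of the input matrix}

\begin{lem}[compare {\cite[Proposition~1]{QW}}]\label{rank}
If \eqref{decay} holds with $\tilde\lambda>k_1\|A\|$, then $\rank B=n$.
\end{lem}

\begin{proof}
Let $z^\top B=0$, so that $z^\top A_{cl}=z^\top A$. By \eqref{decay} we have $\int_0^\infty A_{cl}e^{A_{cl}\tau}d\tau=-I$, and therefore
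\[
|z|=\left|\int_0^\infty z^\top A\,e^{A_{cl}\tau}\,d\tau\right|\le\frac{k_1\|A\|}{\tilde\lambda}\,|z|.
\]
Hence $z=0$.
\end{proof}

\section{The auxiliary lemma and main result}\label{mainsec}

In Parts I and II we assume $\rank B=n$ and fix a matrix $C$ with $BC=I$, for instance $C=B^\top(BB^\top)^{-1}$.

\subsection{Part I: The control from Definition \ref{def1}}
For any $x_0\in\mathbb R^n$ put
\begin{equation}\label{line}
x(t)=\Bigl(1-\frac tT\Bigr)x_0,\qquad u(t)=-C\Bigl(\frac{x_0}{T}+f(x(t))+w(t)\Bigr).
\end{equation}
The input $u$ is continuous and $f(x)+Bu+w=-x_0/T=\dot x$. So $x$ is the solution of \eqref{sys} for this input, unique because $f$ is locally Lipschitz, and $x(T)=0$.

\subsection{Part II: A bounded controller for an unknown disturbance}
Suppose now that all we know about $w$ is
\begin{equation}\label{dist}
|g(t)|\le M_d\,s^\eta\ \text{ on }[0,T],\qquad M_d\ge0,\quad\eta>0.
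\end{equation}
Take any radius $\rho>0$. Choose $L\ge0$ and then $\kappa$ so that
\begin{equation}\label{kappa}
x^\top\bigl(f(x)-f(0)\bigr)\le L|x|^2\ \text{ for }|x|\le\rho,\qquad
\kappa>1+\eta+TL+\frac{TM_d}{\rho}.
\end{equation}
A Lipschitz constant of $f$ on this ball will do for $L$. Apply the feedback
\begin{equation}\label{fb}
u=-\frac{\kappa\,Cx}{T-t}.
\end{equation}
Let $x$ be the maximal closed-loop solution in $[0,T)$ with $|x_0|<\rho$, and put $y=x/s^{1+\eta}$. Then
\[
(T-t)\,\dot y=(1+\eta-\kappa)\,y+Ts^{-\eta}\bigl(f(x)-f(0)\bigr)+Ts^{-\eta}g.
\]
At a first time with $|y|=\rho$ we would have $y^\top\dot y\ge0$. But at that time $|x|\le\rho$, so \eqref{dist} and \eqref{kappa} give
\[
(T-t)\,y^\top\dot y\le(1+\eta-\kappa)\rho^2+TLs\rho^2+TM_d\,\rho<0.
\]
Thus $|y|<\rho$ throughout. In particular the solution is bounded, so it exists on $[0,T)$, and
\begin{equation}\label{bounds}
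|x(t)|\le\rho\,s^{1+\eta},\qquad |u(t)|\le\frac{\kappa\|C\|\rho}{T}\,s^{\eta}.
\end{equation}
With $x(T)=0$ and $u(T)=0$, both functions are continuous on $[0,T]$ and satisfy \eqref{sys} there.

\medskip
Parts I and II prove the following lemma.

\begin{lem}\label{full}
Let $\rank B=n$. Then the continuous input \eqref{line} steers any $x_0\in\mathbb R^n$ to $x(T)=0$. Moreover, for $\rho>0$ and $\kappa$ as in \eqref{kappa}, the feedback \eqref{fb} steers every $x_0$ with $|x_0|<\rho$ to $x(T)=0$ under every continuous disturbance obeying \eqref{dist}. The resulting input is continuous on $[0,T]$, and \eqref{bounds} holds.
\end{lem}

\begin{rmk}
As in \cite{Vrabel}, the law \eqref{fb} is singular at $t=T$, although the input it generates is continuous. To obtain a law that is bounded and continuous on all of $\mathbb R^n\times[0,T]$, replace $x$ in \eqref{fb} by its nearest point in the closed ball of radius $\rho s^{1+\eta}$ about the origin, and set $v(x,T)=0$. By \eqref{bounds}, this does not change the solutions with $|x_0|<\rho$.
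\end{rmk}

We can now state Vrabel's theorem, with a larger region in both of its forms.

\begin{thm}\label{main}
Assume {\rm(H1)--(H4)}.
\begin{itemize}
\item[(a)] The system \eqref{sys} is locally null controllable in the given time $T$, and one may take $\mathcal X_0=\mathbb R^n$.
\item[(b)] For every $\rho>0$, in particular for $\rho=\mu$, there is a constant matrix $K_\rho$ such that the feedback
\[
u=\frac{K_\rho\,x}{\omega(T-t)}
\]
steers every $x_0$ with $|x_0|<\rho$ to $x(T)=0$, under every continuous disturbance obeying {\rm(H3)}. The resulting input is bounded and continuous on $[0,T]$.
\end{itemize}
\end{thm}

\begin{proof}
By (H2), $\tilde\lambda>k_1\Gamma_0>k_1\|A\|$. Hence $\rank B=n$ by Lemma~\ref{rank}, and Lemma~\ref{full} gives (a). Hypothesis (H3) is \eqref{dist} with $\eta=-\delta/\omega$ if $M_d>0$, and with any $\eta>0$ if $M_d=0$. So Lemma~\ref{full} gives (b) with $K_\rho=-\omega\kappa C$.
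\end{proof}

The proof does not use (H1), (H4), \eqref{rem} or the second inequality of (H2). Part (a) does not use (H3) either.

\section{Explicit calculation of the null controllable region}

Condition \eqref{kappa} shows directly which balls a given gain steers to the origin.

\begin{ex}
The system of \cite[Example~4.1]{Vrabel} has $B=I$, $T=1$,
\[
f(x)=\begin{pmatrix}x_1+x_2+\dfrac{x_2}{1+x_2^2}\\[3mm]-x_1+3x_2+x_1^2\end{pmatrix},\qquad |w(t)|\le0.01\,(1-t)^{5/2}.
\]
Here $f(0)=0$ and
\[
x^\top f(x)=x_1^2+3x_2^2+\frac{x_1x_2}{1+x_2^2}+x_1^2x_2\le\frac{7+|x|}{2}\,|x|^2,
\]
so $L=4.5$ is admissible for $\rho=2$. The bound \eqref{dist} holds with $M_d=0.01$ and $\eta=1/4$, and \eqref{kappa} becomes $\kappa>5.755$. Therefore $u=-6x/(1-t)$ steers the ball $|x_0|<2$ to the origin, with $|x(t)|\le2(1-t)^{5/4}$. The radius obtained in \cite{Vrabel} is $0.07787$, for a gain with $\|K/\omega\|\ge6.5$.
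\end{ex}

\section{Generalization to other target points}

The rank of $B$ does not depend on the target, so the origin plays no special role.

\begin{thm}
Let $\rank B=n$, which is the case under {\rm(H2)}, and let $x^*\in\mathbb R^n$. Then every $x_0\in\mathbb R^n$ is steered to $x(T)=x^*$ by a continuous input. If moreover $|f(x^*)+w(t)|\le M_d\,s^\eta$ with $\eta>0$, then for every $\rho>0$ and all sufficiently large $\kappa$ the feedback $u=-\kappa C(x-x^*)/(T-t)$ does this for all $x_0$ with $|x_0-x^*|<\rho$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{full} to the state $x-x^*$ and the vector field $f(x^*+\cdot)$.
\end{proof}

\section{Remark on the original gain matrix}\label{gain}

Theorem~\ref{main}(b) provides a feedback of the form required in \cite[Lemma~3.1]{Vrabel}. The derivation there aims at something more specific, namely that the very matrix $K$ of \eqref{decay} serves as the gain. This is true for $\omega\le1$ but false in general. The step leading to \cite[(11)]{Vrabel} bounds $1-e^{-\omega\tau}$ by $\tau$, which is valid for all $\tau\ge0$ only if $\omega\le1$. A scalar factor restores both the radius $\mu$ and the estimate \cite[(18)]{Vrabel}.

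\begin{prop}\label{orig}
Assume {\rm(H1)--(H4)} and put
\[
c=\max\{1,\omega\},\qquad p=\bigl(\tilde\lambda-k_1(\Gamma_0+T\|A\|)\bigr)/\omega\ge1.
\]
Under the feedback $u=cKx/(\omega(T-t))$, every solution with $|x_0|<\mu$ exists on $[0,T)$ and satisfies $|x(t)|\le s^p(k_1|x_0|+D)$. Moreover $u(t)\to0$ as $t\to T$.
\end{prop}

\begin{proof}
Let $\theta=\omega(T-t)/c$, so that $\theta\le T$. The closed loop is
\[
\theta\dot x=A_{cl}x+h,\qquad h=\theta Ax+\bigl[\theta(R(x)+g)-Ax\bigr].
\]
The bracket is the convex combination, with weights $1/c$ and $1-1/c$, of the vector estimated in \eqref{rem} and of $-Ax$. Hence
\begin{equation}\label{h}
|h|\le(\Gamma_0+T\|A\|)|x|+\theta|g|\quad\text{for }|x|\le\varepsilon.
\end{equation}

We use the standard renorming of semigroup theory (see \cite[Chapter~1]{Pazy}), $N(x)=\sup_{\tau\ge0}e^{\tilde\lambda\tau}|e^{A_{cl}\tau}x|$. By its definition and \eqref{decay},
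\[
|x|\le N(x)\le k_1|x|,\qquad N(e^{A_{cl}\tau}x)\le e^{-\tilde\lambda\tau}N(x)\quad(\tau\ge0).
\]
For fixed $t$ we have $x(t+\theta\tau)=e^{A_{cl}\tau}x(t)+\tau h+o(\tau)$ as $\tau\downarrow0$. So the locally Lipschitz function $r(t)=N(x(t))$ satisfies $\theta\dot r\le-\tilde\lambda r+k_1|h|$ almost everywhere. As long as $|x|\le\varepsilon$, \eqref{h} and $c\ge1$ give
\begin{equation}\label{r}
\dot r\le-\frac{p\,r}{T-t}+k_1|g|,\qquad\text{that is,}\qquad\frac{d}{dt}(s^{-p}r)\le k_1s^{-p}|g|.
\end{equation}
If $M_d=0$, the last term vanishes. Otherwise let $\eta=-\delta/\omega$. Then $\omega(1+\eta-p)=k_1\Gamma_0-\gamma>-\gamma>0$, and
\[
\int_0^Tk_1s^{-p}|g|\,dt\le\frac{k_1TM_d}{1+\eta-p}\le\omega\,\frac{k_1TM_d}{-\gamma}\le D.
\]
In both cases $|x|\le r\le s^p(k_1|x_0|+D)<\varepsilon$. So the solution never reaches the sphere $|x|=\varepsilon$, and the estimate holds on $[0,T)$.

Finally, if $\ell$ is a Lipschitz constant of $f$ on $|x|\le\varepsilon$, then also $|h|\le(\|A\|+\theta\ell)|x|+\theta|g|$. Since $\theta\to0$ and $\|A\|<\Gamma_0$, inequality \eqref{r} holds near $T$ with some $p'>p$ in place of $p$. We may take $p'<1+\eta$ if $M_d>0$. Integration gives $x=O(s^{p'})$ with $p'>1$, whence $u\to0$.
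\end{proof}

The next example shows that the factor $c$ cannot simply be dropped.

\begin{ex}
Let $n=m=2$, $B=I$, $w=0$, $M_d=0$, and
\[
f(x)=x+\varphi(|x|)Jx,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad G=\begin{pmatrix}2&-4\\5&-7\end{pmatrix}.
\]
The smooth function $\varphi$, chosen below, vanishes on $[0,1]$. Since $x^\top f(x)=|x|^2$, solutions exist on $[0,T]$ for every continuous input, as is assumed in \cite{Vrabel}. We have $A=I$, and \eqref{rem} holds with $\varepsilon=1$ and $\Gamma_0=2$.

The eigenvalues of $G$ are $-2$ and $-3$, so $\|e^{G\tau}\|\le k_1e^{-2\tau}$ for some $k_1\ge1$. For $K=\omega G$, \eqref{decay} holds with this $k_1$ and $\tilde\lambda=2\omega-1$. Thus, for any $T$, (H1)--(H4) hold with $\omega=1+k_1(2+T)$ and $\mu=1/k_1$.

The uncorrected feedback is $u=Gx/(T-t)$. In polar coordinates $x=r\xi$, $\xi=(\cos\alpha,\sin\alpha)^\top$, the closed loop reads
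\begin{equation}\label{polar}
\dot r=r\Bigl(1+\frac{q(\alpha)}{T-t}\Bigr),\qquad\dot\alpha=\varphi(r)+\frac{b(\alpha)}{T-t},
\end{equation}
where $q=\xi^\top G\xi$ and $b=(J\xi)^\top G\xi$. Note that $q(0)=2$.

Fix $r_0\in(0,\mu)$ and $t_1=\ln(1/r_0)$. Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,t_1]$ and to $0$ on $[t_1+1,\infty)$. For $T>t_1+1$ define $\alpha$ on $[0,T)$ by
\[
\dot\alpha=\frac{\chi(t)\,b(\alpha)}{T-t},\qquad\alpha(0)=0.
\]
Then $|\alpha|\le\|G\|(t_1+1)/(T-t_1-1)$, so we can fix $T$ so large that $q(\alpha(t))\ge1$ on $[0,T)$. Let $r$ solve the first equation of \eqref{polar} with $r(0)=r_0$. Then $\dot r>0$ and $r(t)\ge r_0e^tT/(T-t)$. Hence $r$ is a diffeomorphism of $[0,T)$ onto $[r_0,\infty)$, and $r(t_1)>1$. Set $\varphi=0$ on $[0,r_0]$ and
\[
\varphi(r(t))=\frac{(\chi(t)-1)\,b(\alpha(t))}{T-t},\qquad0\le t<T.
\]
This function is smooth and vanishes on $[0,1]$, and $(r,\alpha)$ solves \eqref{polar}. We have obtained a closed-loop solution with $|x_0|<\mu$ and $|x(t)|\to\infty$ as $t\to T$.
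\end{ex}

\section*{Conclusions}

Hypothesis (H2) can hold only if $\rank B=n$. In particular, it excludes every system with fewer inputs than states. Once this is seen, the local null controllability theorem of \cite{Vrabel} reduces to formula \eqref{line} and holds for all initial states. For an unknown disturbance obeying (H3), the feedback \eqref{fb} works on any prescribed ball, with the explicit gain \eqref{kappa}. Under (H1)--(H4), the original gain works on the original ball after multiplication by $\max\{1,\omega\}$, and may fail without it.

\end{document}
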